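\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\Ex}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Truncated modified log-Sobolev inequalities for strongly log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The bases-exchange walk of an $r$-homogeneous strongly log-concave distribution satisfies a modified log-Sobolev inequality with constant $1/r$. We prove that the inequality survives, with the same constant, when the logarithmic increments in the Dirichlet form are cut off at $\log K+30$. Here $K$ bounds the factor, per element, by which conditioning can raise the mean of the test function. The cut-off is optimal up to the additive constant. Consequences include a standard log-Sobolev inequality and a small-set expansion bound, both with sharp leading constants.
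\end{abstract}

\maketitle

\section{Introduction}

Let $\pi$ be a distribution on the $r$-element subsets of $[n]$, with generating polynomial
\[
  g_\pi(\mathbf x)=\sum_{B}\pi(B)\prod_{i\in B}x_i .
\]
Such a distribution is \emph{$r$-homogeneous}. It is \emph{strongly log-concave} if $g_\pi$ and all its non-zero iterated partial derivatives are log-concave at $\mathbf 1$. The uniform distribution on the bases of any matroid has this property \citep{ALOV19,BH20}. The \emph{bases-exchange walk} $P$ moves on the support of $\pi$. It discards a uniformly random element of the current set, and resamples from $\pi$ conditioned on containing the other $r-1$ elements.

\citet{CGM21} proved the modified log-Sobolev inequality (mLSI)
\begin{equation}\label{eq:cgm}
  \Ent_\pi(f)\le r\,\cE_P(f,\log f)\qquad\text{for all }f\ge0,
\end{equation}
where $\Ent_\pi(f)=\Ex_\pi(f\log f)-\Ex_\pi f\log\Ex_\pi f$ and $\cE_P$ is the Dirichlet form. The factor $r$ cannot be lowered. Our aim is to keep this factor and to shrink the Dirichlet form. For $c>0$, define the \emph{truncated Dirichlet form}
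\[
  \cE^c_P(f):=\frac12\sum_{B,B'}\pi(B)P(B,B')\,|f(B)-f(B')|\,
  \min\left\{\left|\log\frac{f(B)}{f(B')}\right|,\,c\right\},
\]
where pairs with $f(B)=f(B')$ contribute $0$. Clearly $\cE_P^c(f)\le\cE_P(f,\log f)$, and the truncated form stays finite when $f$ has zeros.

How far one can truncate depends on how $f$ responds to conditioning. For $I$ contained in some member of the support, and for $K\ge1$, put
\[
  f(I):=\Ex_{B\sim\pi}[f(B)\mid I\subseteq B],\qquad
  \delta_K(f):=\max_I\log\frac{f(I)}{K^{|I|}} .
\]
As in \citet{KLM23}, we call $f$ \emph{$K$-global} if $f(I)\le K^{|I|}\Ex_\pi f$ for all $I$. When $\Ex_\pi f=1$, this says that $\delta_K(f)=0$. Our main theorem, a consequence of Theorem~\ref{thm:complete} below, reads as follows.

\begin{theorem}\label{thm:main}
Let $\pi$ be $r$-homogeneous and strongly log-concave, with bases-exchange walk $P$. Let $K\ge1$ and $c=\log K+30$. Every $f\ge0$ with $\Ex_\pi f=1$ satisfies
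\[
  \Ent_\pi(f)\le r\,\cE^c_P(f)+\delta_K(f).
\]
In particular, $\Ent_\pi(f)\le r\,\cE_P^c(f)$ whenever $f$ is $K$-global.
\end{theorem}

Each $f$ is $K$-global for some finite $K$, so Theorem~\ref{thm:main} contains \eqref{eq:cgm} with its exact constant. The cut-off does not depend on $n$, $r$ or the weights of $\pi$, and it cannot be lowered to $\log K$.

We actually strengthen the inequality behind \eqref{eq:cgm}. That inequality \citep[Lemma~11]{CGM21} bounds $\Ent_\pi(f)$ by $r$ times the average entropy of $f$ over a single resampling step. Theorem~\ref{thm:complete} truncates these local entropies, at every level of the matroid. The gain can be as large as a factor of $r$. Take the uniform distribution on $\mathbb Z_m^r$, viewed as a partition matroid, and let $f$ be $m$ times the indicator of $x_1+\dots+x_r=0$. Its entropy is $\log m$. The bound \eqref{eq:cgm} is infinite, and the local entropies give $r\log m$. Theorem~\ref{thm:main} with $K=m^{1/r}$ gives at most $\log m+30r$.

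The proof of \eqref{eq:cgm} rests on the chain rule for entropy, which is lost after truncation. We instead take a function that is extremal for the desired inequality and use its Euler--Lagrange equation, a device familiar from \citet{Rot81} and \citet{DS96}. From this function we build test functions for two smaller problems. One is obtained by deleting an element, and the other by contracting an element on which the function relies heavily. Adding the two resulting inequalities leaves a problem in rank two. There, as in the base case of \citet{CGM21}, log-concavity enters through a single quadratic inequality.

Earlier work has extended \eqref{eq:cgm} in several other directions. \citet{ALOVV21} removed the weights from the resulting mixing time, obtaining $O(r\log r)$; we do not improve that bound. \citet{AJKPV22} treated fractionally log-concave distributions, and \citet{CW26} treated ultra-log-concave measures on $\mathbb N^d$. \citet{Erc26} extended entropy contraction to matrix-valued functions, classified the equality cases, and obtained a sharp log-Sobolev inequality for the unweighted basis graph. \citet{STY23} showed that an mLSI always implies a standard log-Sobolev inequality, at the cost of a factor $O(\log(1/p))$, where $p$ is the least positive transition probability.

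Some such loss is unavoidable, since for fixed $r$ the standard log-Sobolev constant of $P$ can be arbitrarily small. Theorem~\ref{thm:main} shows that only non-global functions are responsible. For a non-empty set $A$ of states, let $\Phi(A)$ be the probability that one step of $P$, started from $\pi(\cdot\mid A)$, leaves $A$.

\begin{corollary}\label{cor:lsi}
Let $\pi$ and $P$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item If $f\ge0$ is $K$-global, then $\Ent_\pi(f)\le r(\log K+31)\,\cE_P(\sqrt f,\sqrt f)$.
\item For every non-empty $A$ and every $\eta>0$, there is a set $I$ with
\[
  |I|\le(1+\eta)\,r\Phi(A)\qquad\text{and}\qquad
  \Pr_{B\sim\pi}(B\in A\mid I\subseteq B)\ge e^{-30(1+1/\eta)\,r\Phi(A)} .
\]
\end{enumerate}
\end{corollary}

The idea of excluding functions that depend heavily on a few elements comes from product spaces. It goes back to Bourgain's appendix to \citet{Fri99}, and was developed into global hypercontractivity by \citet{KLLM24} and \citet{KLM23}. Their results give statements like part~(2) with $|I|=O(r\Phi(A))$. \citet{BHKL22}, \citet{GLL22} and \citet{Hop24} carried this theory to very strong two-sided or partite high-dimensional expanders, which matroids in general are not. See \citet{Hop26} for weaker expanders. What Theorem~\ref{thm:main} adds to this circle of ideas is that nothing is lost in the constant of \eqref{eq:cgm}. This is why the leading constants in $\log K+31$ and $1+\eta$ are optimal.

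We have not tried to optimise the number $30$. We do not know whether the small variance term in Theorem~\ref{thm:complete} can be dropped, or whether the truncation is also possible for the up-down walks.

Section~\ref{sec:prelim} collects notation, and Section~\ref{sec:main} states the full result. Section~\ref{sec:proof} contains its proof. Section~\ref{sec:app} gives the applications, and Appendix~\ref{sec:tight} the examples that show sharpness.

\section{Preliminaries}\label{sec:prelim}

All state spaces are finite, logarithms are natural, and $0\log0=0$. We abbreviate $I\cup\{v\}$ and $I\setminus\{v\}$ to $I+v$ and $I-v$.

\subsection{Markov chains}

If $P$ is reversible with respect to $\pi$, its Dirichlet form is
\[
  \cE_P(f,g)=\frac12\sum_{B,B'}\pi(B)P(B,B')\,(f(B)-f(B'))(g(B)-g(B')),
\]
and $\cE_P^c$ is defined as in the introduction. For a distribution $\mu$ and a function $g\ge0$, the \emph{truncated entropy} is
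\[
  \Ent^c_\mu(g):=\sup\left\{\Ex_\mu[g\log x]\;:\;0<x\le e^c,\ \Ex_\mu x\le1\right\},
\]
where $x$ ranges over functions. Without the constraint $x\le e^c$, this is the variational formula for entropy. Hence $\Ent_\mu^c(g)\le\Ent_\mu(g)$. The two truncations are related as follows.

\begin{lemma}\label{lem:compare}
Let $c>0$, and let $g,g'$ be the values of a non-negative function at two independent samples from $\mu$. Then
\[
  \Ent_\mu^c(g)+\Var_\mu(\sqrt g)\le\tfrac12\Ex\Big[|g-g'|\min\big\{|\log(g/g')|,\,c+3\big\}\Big].
\]
\end{lemma}

\begin{proof}
By homogeneity we may take $\Ex g=1$. The left side is then at most $\Ex N(g)$, where
\[
  N(z)=\sup_{0<x\le e^c}(z\log x-x+1)+(\sqrt z-1)^2 .
\]
Dropping the constraint gives $N(z)\le z\log z-2(\sqrt z-1)$. This is at most $(z-1)\log z$ for all $z$, and at most $2(1-z)$ for $z\le1$. For $z\ge1$, the bound $\log x\le x-1$ also gives $N(z)\le(c+1)(z-1)$. So $N(z)\le(z-1)\ell(z)$, where $\ell(z)$ is the point of $[-2,c+1]$ nearest to $\log z$. Finally,
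\[
  \Ex[(g-1)\ell(g)]=\tfrac12\Ex[(g-g')(\ell(g)-\ell(g'))],
\]
and $|\ell(g)-\ell(g')|\le\min\{|\log(g/g')|,c+3\}$.
\end{proof}

\subsection{Strongly log-concave distributions}

We need two known facts \citep{ALOV19,BH20}. Write $\partial_I=\prod_{i\in I}\partial/\partial x_i$.

\begin{proposition}\label{prop:slc}
If $\pi$ is $r$-homogeneous and strongly log-concave, then its support is the set of bases of a matroid $\cM$ of rank $r$. Moreover, for each $I\subseteq[n]$, at most one eigenvalue of $\nabla^2\partial_Ig_\pi(\mathbf1)$ is positive.
\end{proposition}

\subsection{Matroids}

Let $\cM(k)$ be the family of independent sets of size $k$. Put
\[
  w(I)=(r-|I|)!\,\Pr_{B\sim\pi}(I\subseteq B).
\]
Given an independent set $T$, draw $B$ from $\pi$ conditioned on $T\subseteq B$. List $B\setminus T$ in uniformly random order as $v_1,v_2,\dots$, and set $X_j=T\cup\{v_1,\dots,v_j\}$. We write $\Ex_T$ for expectation in this experiment.

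A given sequence $(v_1,\dots,v_j)$ of distinct elements outside $T$ has probability $w(X_j)/w(T)$. Thus the sequence is exchangeable, and conditioning on $v_j=u$ turns $(v_1,\dots,v_{j-1})$ into the sequence started from $T+u$. Also, $(X_j)$ is a Markov chain. From $I$ it moves to $I+v$ with probability $w(I+v)/w(I)$, whatever $T$ is. A subscript $I$ on $\Ent$, $\Ent^c$ or $\Var$ refers to this one-step distribution.

Let $\pi_k$ be the law of $X_k$ when $T=\emptyset$, so that $\pi_r=\pi$. A function $h\ge0$ on $\cM(k)$ extends to smaller independent sets by $h(I)=\Ex_I h(X_{k-|I|})$. We define $\delta_K(h)$ as before, with the maximum taken over $|I|\le k$.

The next lemma is \citet[Lemma~6]{CGM21}.

\begin{lemma}\label{lem:quad}
If $S$ is independent and $|S|\le r-2$, then $\Ex_S[g(v_1)g(v_2)]\le(\Ex_S g(v_1))^2$ for every real function $g$.
\end{lemma}

\begin{proof}
The form $Q(g,g')=\Ex_S[g(v_1)g'(v_2)]$ is a positive multiple of $\nabla^2\partial_Sg_\pi(\mathbf 1)$, and $Q(1,1)=1$. By Proposition~\ref{prop:slc}, it is non-positive on the $Q$-orthogonal complement of $1$. This complement contains $g-\Ex_Sg(v_1)$.
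\end{proof}

\section{Main results}\label{sec:main}

The induction requires the function inside the logarithm to be separated from the one outside. Only the former has to be global.

\begin{theorem}\label{thm:complete}
Let $\pi$ be $r$-homogeneous and strongly log-concave. Let $1\le k\le r$, $K\ge1$ and $c\ge\log K+27$. Let $f,h\ge0$ be non-zero functions on $\cM(k)$, with $h>0$ wherever $f>0$. Then
\[
  \Ex_{\pi_k}[f\log h]\le
  k\,\Ex_{I\sim\pi_{k-1}}\Big[\Ent_I^c(f)+6\sqrt{Ke^{-c}}\,\Var_I(\sqrt f)\Big]
  +\delta_K(h)\,\Ex_{\pi_k}f .
\]
\end{theorem}

Take $h=f$ with mean $1$, choose $K$ so that $\delta_K(f)=0$, and let $c\to\infty$. This gives $\Ent_{\pi_k}(f)\le k\Ex_{I\sim\pi_{k-1}}\Ent_I(f)$, which is the entropy contraction of \citet[Lemma~11]{CGM21}.

Let $P_k^\vee$ be the down-up walk on $\cM(k)$. It deletes a uniformly random element and then makes one step of the chain $(X_j)$. In particular, $P_r^\vee=P$.

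\begin{corollary}\label{cor:walk}
For $\pi,k,K,f,h$ as in Theorem~\ref{thm:complete},
\[
  \Ex_{\pi_k}[f\log h]\le k\,\cE_{P_k^\vee}^{\log K+30}(f)+\delta_K(h)\,\Ex_{\pi_k}f .
\]
\end{corollary}

\begin{proof}
Take $c=\log K+27$, so that $6\sqrt{Ke^{-c}}\le1$, and apply Lemma~\ref{lem:compare} for each $I$. Two independent one-step extensions $J,J'$ of $I\sim\pi_{k-1}$ have joint law $\pi_k(J)P_k^\vee(J,J')$.
\end{proof}

Theorem~\ref{thm:main} is the case $k=r$ and $h=f$.

\section{Factorisation of truncated entropy}\label{sec:proof}

Fix $K$ and $c$ as in Theorem~\ref{thm:complete}, and put
\[
  b=e^{c/2-1},\qquad \eps=\sqrt K/b,\qquad H=4\log b .
\]
Then $b^2\ge e^{25}K$ and $1/b\le\eps\le1$.

We begin by replacing $\Ent^c$ with a smoother functional. For $x>0$, let
\[
  \omega_0(x)=\begin{cases}\log x&\text{if }x\le b^2,\\ c-2b/\sqrt x&\text{if }x\ge b^2,\end{cases}
  \qquad\qquad
  \omega(x)=\omega_0(x)+2\eps\Big(1-\frac1{\sqrt x}\Big).
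\]
The function $\omega$ is $C^1$ and increases from $-\infty$ to $\omega(\infty)=c+2\eps$. For a distribution $\mu$ of full support and $g\ge0$, define
\[
  \Delta_\mu(g):=\sup\{\Ex_\mu[g\,\omega(x)]\;:\;x>0,\ \Ex_\mu x=1\}.
\]
This functional is positively homogeneous and lower semicontinuous, and $0\le\Delta_\mu(g)\le\omega(\infty)\Ex_\mu g$. We have $\omega_0(x)\le\log\min\{x,e^c\}$. If $\Ex x=1$, then Cauchy--Schwarz gives $(\Ex\sqrt g)^2\le\Ex[g/\sqrt x]\,\Ex\sqrt x\le\Ex[g/\sqrt x]$. Hence
\begin{equation}\label{eq:Delta-upper}
  \Delta_\mu(g)\le\Ent_\mu^c(g)+2\eps\Var_\mu(\sqrt g),\qquad\text{where }2\eps\le6\sqrt{Ke^{-c}} .
\end{equation}

To describe the optimal $x$, note that
\[
  x\,\omega'(x)=q(\sqrt x),\qquad\text{where }q(y):=\min\{1,b/y\}+\eps/y .
\]
Here $q(y)$ is non-increasing and $yq(y)$ is non-decreasing. So $R(x):=1/\omega'(x)=x/q(\sqrt x)$ is an increasing, piecewise smooth bijection of $(0,\infty)$. Let $U$ be its inverse, with $U(0)=0$, and let $\Theta(z):=\sup_{x>0}(z\omega(x)-x)$. Then $\Theta(0)=0$. For $z>0$ the supremum is attained at $x=U(z)$, and
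\begin{equation}\label{eq:Theta}
  \Theta'(z)=\omega(U(z)),\qquad \Theta(z)=z\Theta'(z)-U(z),\qquad d\Theta'(z)=dU(z)/z .
\end{equation}
In particular, $\Theta(z)/z\to-\infty$ as $z\to0$. In terms of $y=\sqrt{U(z)}$ we have $z=y^2/q(y)$. Therefore
\begin{equation}\label{eq:mono}
  \frac{U(z)}z=q(y)\ \text{ is non-increasing},\qquad
  V(z):=\frac{U(z)}{\sqrt z}=y\sqrt{q(y)}\ \text{ is increasing}.
\end{equation}
We also have
\begin{equation}\label{eq:H}
  z\big(\omega(\infty)-\Theta'(z)\big)\le H\,U(z).
\end{equation}
Indeed, this says that $\omega(\infty)-\omega(y^2)\le Hq(y)$. For $y\ge b$ the left side equals $2q(y)$. For $y\le b$ it equals
\[
  2\log(b/\eps)+2\log(\eps/y)+2+2\eps/y\le 4\log b+4\eps/y\le Hq(y).
\]

\begin{lemma}\label{lem:dual}
Let $g\ge0$ be non-zero. There is a unique $\lambda>0$ with $\Ex_\mu U(g/\lambda)=1$, which we call the \emph{scale} of $g$. For all $\lambda'>0$,
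\begin{equation}\label{eq:dual}
  \Delta_\mu(g)\le\lambda'\big(1+\Ex_\mu\Theta(g/\lambda')\big),
\end{equation}
with equality when $\lambda'=\lambda$. If $g>0$, then $\Delta_\mu(g)=\Ex_\mu[g\,\Theta'(g/\lambda)]$, and $\Delta_\mu$ is differentiable at $g$ with partial derivatives $\mu(i)\Theta'(g(i)/\lambda)$.
\end{lemma}

\begin{proof}
The scale exists and is unique because $U$ is an increasing bijection of $[0,\infty)$. The definition of $\Theta$ gives \eqref{eq:dual}. For equality take $x=(1-\eta)U(g/\lambda)+\eta$ and let $\eta\to0$. If $g>0$, then every $\tilde g>0$ satisfies
\[
  \Ex_\mu[\tilde g\,\Theta'(g/\lambda)]\le\Delta_\mu(\tilde g)\le\lambda\big(1+\Ex_\mu\Theta(\tilde g/\lambda)\big).
\]
By \eqref{eq:Theta}, the two bounds have the same value and the same gradient at $\tilde g=g$.
\end{proof}

In the induction, an element at which the optimal density equals $x$ will be contracted with weight
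\[
  t(x):=\frac{(\bar y-1)^2}{48b^2},\qquad\text{where $\bar y$ is the point of $[1,b]$ nearest to $\sqrt x$.}
\]
We need two elementary estimates on $t$. The first says that contraction pays for the truncation of the logarithm.

\begin{lemma}\label{lem:diag}
For all $x>0$,
\[
  x\big(\omega(x)-\log x\big)+R(x)t(x)\big(\omega(x)-\log K\big)\ge\eps(x-1).
\]
\end{lemma}

\begin{proof}
Let $y=\sqrt x$. Since $2(y^2-y)=(y-1)^2+(x-1)$, the claim is equivalent to
\begin{equation}\label{eq:diag}
  \eps(y-1)^2+R(x)t(x)\big(\omega(x)-\log K\big)\ge x\big(\log x-\omega_0(x)\big).
\end{equation}
The right side vanishes for $y\le b$. If $y\le1$, then $t(x)=0$ and we are done. If $1\le y\le b$, then $R(x)\le x$ and $\omega(x)\ge\log x$. As $x\log(K/x)\le K$, the second term on the left is at least $-Kt(x)\ge-\eps^2(y-1)^2$, which suffices.

Now let $s=y/b\ge1$. Then $\omega(x)-\log K\ge25$, $R(x)=xs/(1+\eps/b)$ and $t(x)=(1-1/b)^2/48$. Since $b>100$, the product of these three quantities is at least $xs/2$. The right side of \eqref{eq:diag} is $2x(\log s-1+1/s)$. This is at most $x(s-1)/2$, because $1/s-1/s^2\le1/4$.
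\end{proof}

The second estimate compares two quantities that will arise in rank two. Let $\phi(s)=s-1-\log s$, with $\phi(0)=\infty$. Define
\[
  m(z_0,z_1)=\int_{z_0}^{z_1}\Big(\frac1{\sqrt z}-\frac1{\sqrt{z_1}}\Big)\,dV(z),
  \qquad
  \gamma(t_0,t_1)=\begin{cases}(t_0-t_1)^2/t_0&\text{if }t_1<t_0,\\ 0&\text{if }t_1=t_0,\\
  t_1\min\{\phi(t_0/t_1),H\}&\text{if }t_1>t_0.\end{cases}
\]
The integral is oriented, so $m\ge0$ for either order of $z_0$ and $z_1$.

\begin{lemma}\label{lem:cost}
If $z_0,z_1>0$ and $t_i=t(U(z_i))$, then $\gamma(t_0,t_1)\le2m(z_0,z_1)$.
\end{lemma}

\begin{proof}
Substitute $y=\sqrt{U(z)}$, and let $y_i=\sqrt{U(z_i)}$. We have $1/\sqrt z=\sqrt{q(y)}/y$. The monotonicity of $q(y)$ and of $yq(y)$ give, respectively,
\[
  \Big|\frac1{\sqrt z}-\frac1{\sqrt{z_1}}\Big|\ge\sqrt{q(y)}\,\Big|\frac1y-\frac1{y_1}\Big|
  \qquad\text{and}\qquad \frac{dV}{dy}\ge\frac12\sqrt{q(y)} .
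\]
So $2m(z_0,z_1)\ge\int_{y_0}^{y_1}(1/y-1/y_1)\,q(y)\,dy$. Moving $y_0$ and $y_1$ to their nearest points in $[1,b]$ does not increase this integral, and does not change $t_0$ or $t_1$. On $[1,b]$ we have $q\ge1$. It therefore suffices to show, for distinct $y_0,y_1\in[1,b]$ and $t_i=(y_i-1)^2/(48b^2)$, that
\[
  \gamma(t_0,t_1)\le\int_{y_0}^{y_1}\Big(\frac1y-\frac1{y_1}\Big)dy=\phi(y_0/y_1).
\]

Suppose that $y_1<y_0$. Since $\phi(s)\ge\frac12(1-1/s)^2$ for $s\ge1$,
\[
  \gamma(t_0,t_1)\le4(\sqrt{t_0}-\sqrt{t_1})^2\le\tfrac1{12}(1-y_1/y_0)^2\le\phi(y_0/y_1).
\]

Suppose that $y_1>y_0$, and put $a=(y_0-1)/(y_1-1)$, so that $t_0/t_1=a^2$. For $0<s\le1$ we have $\phi(s)=(1-s)^2\sum_{i\ge0}(1-s)^i/(i+2)$. It follows that
\begin{equation}\label{eq:phi}
  \phi(s)\ge(1-s)^2\Big(\frac12+\frac13\log\frac1s\Big),
\end{equation}
and that $\phi(s)\le(1-s)^2$ when $s\ge1/2$. Also $\phi(a^2)=2\phi(a)+(1-a)^2\le4\phi(a)$.

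If $y_0\ge2$, then
\[
  \phi(a)=\int_{y_0}^{y_1}\frac{y_1-y}{(y-1)(y_1-1)}\,dy\le4\int_{y_0}^{y_1}\frac{y_1-y}{yy_1}\,dy=4\phi(y_0/y_1).
\]
Hence $\gamma(t_0,t_1)\le16t_1\phi(y_0/y_1)\le\phi(y_0/y_1)$.

If $y_0<2$, we use $\min\{\phi(a^2),H\}\le4H(1-a)^2$, which is seen by treating $a\le1/2$ and $a\ge1/2$ separately. It yields
\[
  \gamma(t_0,t_1)\le\frac13\Big(\frac{y_1}b\Big)^2(\log b)\Big(1-\frac{y_0}{y_1}\Big)^2 .
\]
As $s^2\log(1/s)\le1/2$ on $(0,1]$, we have $(y_1/b)^2\log b\le\log y_1+\frac12\le\log(y_1/y_0)+\frac32$. Now apply \eqref{eq:phi} with $s=y_0/y_1$.
\end{proof}

We can now treat rank two. Let $(u,v)$ be an exchangeable pair such that $\Ex[g(u)g(v)]\le(\Ex g(u))^2$ for all $g$. Write $\Delta$ for the functional under the law of $v$, and $\Delta_u$ for the functional under the law of $v$ given $u$.

\begin{lemma}\label{lem:two}
Let $F(u,v)>0$ be symmetric, and let $\lambda(v)$ be the scale of $F(\cdot,v)$ under the law of $u$ given $v$. Put $x=U(F/\lambda(v))$ and $\psi=F\,t(x)$. Then
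\[
  \Ex\Big[\big(\lambda(v)x+\psi\big)\,\Theta'\big(F/\lambda(u)\big)\Big]\ge\Delta(\lambda)+\Ex\Delta_u\big(\psi(u,\cdot)\big).
\]
\end{lemma}

\begin{proof}
Both sides are homogeneous in $F$, so we may assume that the function $\lambda$ has scale $1$. Write $\alpha=\lambda(u)$, $\beta=\lambda(v)$ and $F=\alpha\beta\sigma$. Swapping $u$ and $v$ swaps $\alpha$ and $\beta$ and fixes $\sigma$. We have $x=U(\alpha\sigma)$ and
\begin{equation}\label{eq:norm}
  \Ex[U(\alpha\sigma)\mid v]=\Ex[U(\beta\sigma)\mid u]=\Ex U(\beta)=1 .
\end{equation}

\emph{The gain from deletion.} By Lemma~\ref{lem:dual} and \eqref{eq:norm},
\[
  G:=\Ex[\beta x\,\Theta'(\beta\sigma)]-\Delta(\lambda)
  =\Ex\big[\beta U(\alpha\sigma)\big(\Theta'(\beta\sigma)-\Theta'(\beta)\big)\big].
\]
Since $d\Theta'=dU/z=2z^{-1/2}dV-d(z^{-1/2}V)$, we have
\[
  \Theta'(z_1)-\Theta'(z_0)=2m(z_0,z_1)+\frac{V(z_1)-2V(z_0)}{\sqrt{z_1}}+\frac{V(z_0)}{\sqrt{z_0}} .
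\]
Consequently,
\[
  G=2\Ex[\beta U(\alpha\sigma)m(\beta,\beta\sigma)]
  +\Ex\big[\sqrt{\alpha\beta}\,V(\alpha\sigma)\big(V(\beta\sigma)-2V(\beta)\big)\big]
  +\Ex[U(\alpha\sigma)U(\beta)].
\]
The last term equals $1$ by \eqref{eq:norm}. By the hypothesis on $(u,v)$, it is at least $\Ex[U(\alpha)U(\beta)]=\Ex[\sqrt{\alpha\beta}\,V(\alpha)V(\beta)]$. By exchangeability, the last two terms therefore sum to at least
\[
  \Ex\big[\sqrt{\alpha\beta}\,\big(V(\alpha\sigma)-V(\alpha)\big)\big(V(\beta\sigma)-V(\beta)\big)\big].
\]
This is non-negative, because both differences have the sign of $\sigma-1$. Swapping $u$ and $v$ in the first term, we obtain
\begin{equation}\label{eq:gain}
  G\ge2\Ex[\alpha\,U(\beta\sigma)\,m(\alpha,\alpha\sigma)].
\end{equation}

\emph{The cost of contraction.} Let $z=\beta\sigma$, $t_0=t(U(\alpha))$ and $t_1=t(U(\alpha\sigma))$. Then $\psi=\alpha zt_1$, and $t_0$ depends only on $u$. We claim that
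\begin{equation}\label{eq:loss}
  \Delta_u(\psi(u,\cdot))-\Ex[\psi\,\Theta'(z)\mid u]\le\alpha\Ex[U(z)\gamma(t_0,t_1)\mid u].
\end{equation}
If $t_0=0$, this follows from $\Delta_u(\psi(u,\cdot))\le\omega(\infty)\Ex[\psi\mid u]$ and \eqref{eq:H}. Otherwise put $\theta=t_1/t_0$ and apply \eqref{eq:dual} with $\lambda'=\alpha t_0$. By \eqref{eq:norm} and \eqref{eq:Theta}, the left side of \eqref{eq:loss} is at most $\alpha t_0\Ex[D\mid u]$, where
\[
  D=\Theta(\theta z)-\Theta(z)-(\theta-1)z\Theta'(z).
\]
If $\theta\le1$, then \eqref{eq:Theta} and \eqref{eq:mono} give
\[
  D=\int_{\theta z}^z\Big(1-\frac{\theta z}\zeta\Big)dU(\zeta)\le(1-\theta)\big(U(z)-U(\theta z)\big)\le(1-\theta)^2U(z).
\]
If $\theta>1$, we use $U'(\zeta)\le U(\zeta)/\zeta\le U(z)/z$ for $\zeta\ge z$, which holds by \eqref{eq:mono}. Together with \eqref{eq:H}, it gives $z(\Theta'(sz)-\Theta'(z))\le U(z)\min\{\log s,H\}$ for $s\ge1$. Integrating over $1\le s\le\theta$ yields
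\[
  D\le U(z)\,\theta\min\{\phi(1/\theta),H\}.
\]
In both cases $t_0D\le U(z)\gamma(t_0,t_1)$, and \eqref{eq:loss} follows.

By Lemma~\ref{lem:cost} and \eqref{eq:gain}, the expectation of the right side of \eqref{eq:loss} is at most $G$. This proves the lemma.
\end{proof}

The next lemma passes to arbitrary rank. We write $\Delta_I$ for the functional under the one-step distribution from $I$.

\begin{lemma}\label{lem:induction}
Let $h>0$ be a function on $\cM(k)$ with $\delta_K(h)\le0$. Let $T$ be independent, let $0\le j\le k-|T|$, and let $f\ge0$ be a function on $\{J\in\cM(|T|+j):J\supseteq T\}$. Then
\begin{equation}\label{eq:ind}
  \Ex_T[f(X_j)\log h(X_j)]-j\,\Ex_T\Delta_{X_{j-1}}(f)\le|T|\log K\cdot\Ex_Tf(X_j),
\end{equation}
where the second term is absent if $j=0$.
\end{lemma}

\begin{proof}
We use induction on $j$, for all $T$ at once. The case $j=0$ is the assumption $h(T)\le K^{|T|}$. Let $j\ge1$. The left side of \eqref{eq:ind} is homogeneous and upper semicontinuous in $f$. So it attains a maximum $\Lambda$ subject to $\Ex_Tf(X_j)=1$. Let $f$ be a maximiser. We must show that $\Lambda\le|T|\log K$. Note that $f$ also maximises the left side minus $\Lambda\Ex_Tf(X_j)$ over all non-negative functions.

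We first show that $f>0$. The domain of $f$ is connected under single exchanges, since it corresponds to the bases of a truncation of the contraction $\cM/T$. So if $f$ has a zero, then there are $J$ and $e\in J\setminus T$ such that $f(J)=0$, but $f$ does not vanish on all extensions of $J-e$. Raise $f(J)$ to a small $\eta>0$. Apply \eqref{eq:dual} at the old scale and recall that $\Theta(z)/z\to-\infty$. The change in $\Delta_{J-e}(f)$, divided by $\eta$, then tends to $-\infty$. Every other affected $\Delta_I(f)$ either decreases for the same reason, or grows from $0$ by $O(\eta)$. The linear terms change by $O(\eta)$. This contradicts maximality.

Let $\lambda(I)$ be the scale of $f$ under the one-step distribution from $I$. Given $X_j=J$, the element $v_j$ is uniform on $J\setminus T$. So differentiating in $f(J)$ with Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:EL}
  \log h(J)=\Lambda+\sum_{e\in J\setminus T}\Theta'\Big(\frac{f(J)}{\lambda(J-e)}\Big).
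\end{equation}

From now on write $\Ex=\Ex_T$, $J=X_j$, $u=v_j$ and $I=J-u$. If $j\ge2$, also write $v=v_{j-1}$ and $S=I-v$. Terms with a factor $j-1$ are omitted when $j=1$. Let
\[
  x=U\big(f(J)/\lambda(J-u)\big),\qquad \psi_u(J)=f(J)\,t(x)=\lambda(I)R(x)t(x).
\]

\emph{Deletion.} We have $\Ex[x\mid I]=1$ and $\Ex[h(J)\mid I]=h(I)$. Jensen's inequality thus gives $\Ex[x\log(h(J)/x)\mid I]\le\log h(I)$. The induction hypothesis for $T$, $j-1$ and the function $\lambda$ now yields
\begin{equation}\label{eq:del}
  \Ex\big[\lambda(I)x\,(\log h(J)-\log x)\big]-(j-1)\Ex\Delta_S(\lambda)\le|T|\log K\cdot\Ex\lambda(I).
\end{equation}

\emph{Contraction.} Apply the induction hypothesis to $T+u$, $j-1$ and the function $\psi_u$, and average over $u$. This yields
\begin{equation}\label{eq:con}
  \Ex[\psi_u(J)\log h(J)]-(j-1)\Ex\Delta_{S+u}(\psi_u)\le(|T|+1)\log K\cdot\Ex\psi_u(J).
\end{equation}

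Add \eqref{eq:del} and \eqref{eq:con}, and substitute \eqref{eq:EL}. The summand $e=u$ in \eqref{eq:EL} equals $\omega(x)$. By exchangeability, each of the other $j-1$ summands contributes as much as $e=v$ does. We arrive at
\[
  (\Lambda-|T|\log K)\,\Ex[\lambda(I)+\psi_u(J)]+Q_1+(j-1)Q_2\le0,
\]
where
\begin{align*}
  Q_1&=\Ex\Big[\lambda(I)\Big(x\big(\omega(x)-\log x\big)+R(x)t(x)\big(\omega(x)-\log K\big)\Big)\Big],\\
  Q_2&=\Ex\Big[\big(\lambda(S+v)x+\psi_u(J)\big)\,\Theta'\Big(\frac{f(J)}{\lambda(S+u)}\Big)-\Delta_S(\lambda)-\Delta_{S+u}(\psi_u)\Big].
\end{align*}
Lemma~\ref{lem:diag} gives $Q_1\ge\eps\Ex[\lambda(I)(x-1)]=0$. Conditioned on $S$, the pair $(u,v)$ satisfies the hypothesis of Lemma~\ref{lem:two}, by Lemma~\ref{lem:quad}. Applying Lemma~\ref{lem:two} to $F(u,v)=f(S+u+v)$ gives $Q_2\ge0$. Since $\lambda>0$, we conclude that $\Lambda\le|T|\log K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
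If $h>0$, apply Lemma~\ref{lem:induction} to $he^{-\delta_K(h)}$ with $T=\emptyset$ and $j=k$, and then use \eqref{eq:Delta-upper}. In general, replace $h$ by $h+\eta$ and let $\eta\to0$.
\end{proof}

\section{Expansion and decomposition}\label{sec:app}

The truncated form, unlike $\cE_P(f,\log f)$, can be compared with the quadratic form and is finite on indicators.

\begin{proof}[Proof of Corollary~\ref{cor:lsi}]
Let $c=\log K+30$. For $a>a'\ge0$ and $\ell=\log(a/a')$, we have $a-a'=(\sqrt a-\sqrt{a'})^2\coth(\ell/4)$. Since $\ell\coth(\ell/4)$ increases and $\coth(\ell/4)$ decreases in $\ell$,
\[
  \min\{\ell,c\}\coth(\ell/4)\le c\coth(c/4)\le c+1 .
\]
So $\cE_P^c(f)\le(c+1)\cE_P(\sqrt f,\sqrt f)$, and part (1) follows from Theorem~\ref{thm:main}.

For part (2), take $f=\mathbf 1_A/\pi(A)$. Then $\Ent_\pi(f)=\log(1/\pi(A))$ and $\cE_P^c(f)=c\,\Phi(A)$. If $I$ attains the maximum in $\delta_K(f)$, Theorem~\ref{thm:main} rearranges to
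\[
  1\ge\Pr(B\in A\mid I\subseteq B)\ge K^{|I|}e^{-(\log K+30)\,r\Phi(A)} .
\]
Choosing $\log K=30/\eta$ gives both bounds.
\end{proof}

The freedom to take $h\ne f$ gives a statement about arbitrary distributions, with no defect term. A distribution with small truncated energy is a mixture of components, each close in relative entropy $D(\cdot\,\|\,\cdot)$ to a small conditioning of $\pi$, on average.

\begin{corollary}
Let $\pi$ and $P$ be as in Theorem~\ref{thm:main}, let $\nu$ have density $f$ with respect to $\pi$, and let $K\ge1$. There is a random pair $I\subseteq B$ with $B\sim\nu$ such that
\[
  \Ex\big[\,|I|\log K+D(\nu^I\,\|\,\pi^I)\big]\le r\,\cE_P^{\log K+30}(f).
\]
Here $\nu^I$ is the law of $B$ given $I$, and $\pi^I$ is $\pi$ conditioned on containing $I$.
\end{corollary}

\begin{proof}
For weights $g_I\ge0$ on the independent sets, let $G(B)=\sum_{I\subseteq B}g_I$. Choose the weights to maximise
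\[
  \Ex_\pi[f\log G]-\sum_IK^{|I|}\Pr_{B\sim\pi}(I\subseteq B)\,g_I .
\]
A maximiser exists, because the objective is upper semicontinuous and tends to $-\infty$ for large weights. It has $G>0$ on the support of $f$. Put $h=f/G$ there, and $h=0$ elsewhere. The first-order conditions say that $h(I)\le K^{|I|}$, with equality if $g_I>0$.

Given $B\sim\nu$, choose $I\subseteq B$ with probability $g_I/G(B)$. The pair $(I,B)$ has probability $\pi(B)h(B)g_I$, so $\nu^I$ has density $h/K^{|I|}$ with respect to $\pi^I$. The left side of the claim therefore equals $\Ex_\pi[f\log h]$. Apply Corollary~\ref{cor:walk}.
\end{proof}

\appendix
\section{Sharpness of the constants}\label{sec:tight}

Let $\pi$ be uniform on the bases of the partition matroid with $r$ blocks of size $m\ge2$. Identify the bases with $x\in\mathbb Z_m^r$. Then $P$ resamples one uniformly chosen coordinate.

\emph{The factor $r$.} Let $f$ equal $M>1$ if $x_1=0$, and $1$ otherwise. As $m\to\infty$,
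\[
  \frac{\Ent_\pi(f)}{r\,\cE_P(f,\log f)}\longrightarrow\frac{M\log M-M+1}{(M-1)\log M},
\]
and this limit tends to $1$ as $M\to\infty$. So the factor $r$ cannot be reduced, even without truncation.

\emph{The cut-off.} For $1\le j\le r$, let $f$ be $m$ times the indicator of $x_1+\dots+x_j=0$. Then $f(I)=1$ unless $I$ fixes all of the first $j$ coordinates. So $f$ is $K$-global with $K=m^{1/j}$, and
\[
  \Ent_\pi(f)=j\log K,\qquad r\,\cE_P^c(f)=cj\Big(1-\frac1m\Big),\qquad r\,\cE_P(\sqrt f,\sqrt f)=j\Big(1-\frac1m\Big).
\]
Hence the cut-off in Theorem~\ref{thm:main} must exceed $\log K$, and so must the coefficient of $r\,\cE_P(\sqrt f,\sqrt f)$ in Corollary~\ref{cor:lsi}(1). The untruncated local entropies give $r\Ex_{I\sim\pi_{r-1}}\Ent_I(f)=j\log m$, which is $j$ times the true entropy.

\emph{The size of the conditioning.} Let $A=\{x:x_1=\dots=x_j=0\}$. Then $r\Phi(A)<j$, while $\Pr(B\in A\mid I\subseteq B)\le1/m$ whenever $|I|<j$. Letting $m\to\infty$ shows that $1+\eta$ in Corollary~\ref{cor:lsi}(2) cannot be replaced by $1$, whatever constant is put in the exponent.

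\end{document}
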